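# Sharp limits of the Pontryagin Minimum Principle for two point boundary value problems with controlled leading part

Claude

*Autonomous unpublished manuscript*

We ask how the leading coefficient of a strongly nonlinear two point boundary value problem may depend on the control if the Pontryagin Minimum Principle is to hold for all loads and all costs not containing the derivative of the state. The control set is compact, and the states are assumed to be unique and nondegenerate.

For one equation with a lower order term of at most quadratic growth the answer is complete: wherever the leading coefficient depends on the control, it must be affine in the derivative with a control-independent slope. For autonomous equations without lower order term whose derivative is confined to an interval, exactly one further family appears, namely Boyle's law. For strongly monotone autonomous systems of $N$ equations without lower order term whose leading coefficient vanishes at the origin, at most $\lfloor N^2/4\rfloor$ parameters of the leading matrix at the origin can be controlled. This bound is attained. In every excluded case we construct a tracking problem whose unique optimal control violates the principle.

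*Key words:* Pontryagin Minimum Principle, control in the coefficients, two point boundary value problem, counterexample, Liouville theorem.

## 1. Introduction

Our subject is the following control problem. Find

$$\inf J(u,y),\qquad J(u,y)=\int_0^1 g(x,u(x),y(x),y'(x))\,dx, \tag{1}$$

subject to

$$u\in U_{ad}=\{u:(0,1)\to Q \text{ measurable}\}, \tag{2}$$

$$-\frac{d}{dx}\big[a(x,u,y,y')-F(x)\big]+b(x,u,y,y')=0,\qquad y(0)=y(1)=0. \tag{3}$$

The set $Q\subset R^m$ is compact. The functions $y,a,b,F$ take values in $R^N$, and $F\in L^\infty$ is called the *load*. The arguments of $a,b,g$ are written $(x,r,s,t)$. Given an optimal pair $\{u_0,y_0\}$ with adjoint state $z$, put

$$H(x,r,s,t)=g(x,r,s,t)+a(x,r,s,t)\cdot z'(x)+b(x,r,s,t)\cdot z(x).$$

By the Pontryagin Minimum Principle we mean the inequality

$$H(x,r,y_0(x),y_0'(x))\ge H(x,u_0(x),y_0(x),y_0'(x))\qquad\forall r\in Q,\ \text{a.e. }x\in(0,1). \tag{4}$$

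Goebel and Raitums [5] proved (4) for $N=1$ when $a$ does not contain the control. They justify this restriction by an example from [4,9]. They also contrast it with [10], where a maximum principle is obtained for elliptic partial differential equations with all coefficients controlled. For a controlled leading coefficient, modified inequalities are known; see [4] and, for recent results on linear elliptic equations, Wachsmuth [11]. Those results supply substitutes for (4). We know of no earlier description of the equations for which (4) itself survives, and this is the question treated here.

If $g$ may contain $y'$, no dependence of $a$ on the control is possible (Lemma 3). We therefore say that $\{a,b\}$ has *property* (P) if, for every load and every integrand $g=g(x,r,s)$, every optimal pair satisfies (4). Under the assumptions of section 2 we prove the following.

* Let $N=1$ and let $b$ grow at most quadratically in $t$. Then (P) holds if and only if, for a.e. $x$ and every $s$, either $a$ is independent of $r$, or $a=kt+c(r)$ and $b=\kappa\,ta+\beta t+b_0(r)$ (Theorem 1). So the restriction in [5] cannot be relaxed at any $(x,s)$ where $a$ is not affine in $t$.
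* Let $N=1$, $a=a(r,t)$, $b=0$, and let $t$ be confined to an interval. Then the only new equations with (P) are given by $(a-p_*)(t-t_*)=-c(r)$ (Theorem 2).
* For strongly monotone systems with $a=a(r,t)$, $a(r,0)=0$ and $b=0$, property (P) confines the matrices $a_t(r,0)$ to an affine space of dimension $\lfloor N^2/4\rfloor$, which is sharp. The linear systems of this kind with (P) are described completely, and all are triangular (Theorem 3). In contrast, there is a fully coupled nonlinear system of three equations with (P) (Theorem 4).

We do not classify all nonlinear systems with (P).

Section 2 contains the assumptions. In section 3 we construct the counterexamples, reduce (P) to a functional differential equation, and solve that equation for $N=1$ by a Liouville argument. Sections 4 and 5 give the results for one equation and for systems.

## 2. Notations and assumptions

The variable $t$ ranges over an open convex set $\Omega\subset R^N$ containing $0$. In all theorems except Theorem 2 we take $\Omega=R^N$. Lower indices $s,t$ denote derivatives, and $C$ is a generic constant.

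A *state* for $u$ is a Lipschitz function $y$ which solves (3) weakly and whose derivative lies a.e. in a compact subset of $\Omega$. The pair $\{u,y\}$ is then called admissible. Optimality always means global optimality among admissible pairs.

**B1:** The functions $a,b,g$ and their first derivatives in $s,t$ are measurable in $x$ and continuous in $(r,s,t)$. For each compact $K\subset R^N\times\Omega$ there are $C_K>0$ and $h_K\in L^1(0,1)$ such that on $(0,1)\times Q\times K$

$$|a|+|a_s|+|a_t|+|a_t^{-1}|\le C_K,\qquad |b|+|b_s|+|b_t|+|g|+|g_s|+|g_t|\le h_K(x).$$

**B2:** We have $a_t\xi\cdot\xi>0$ for $\xi\ne0$. Each map $a(x,r,s,\cdot)$ is a bijection of $\Omega$ onto a fixed open set $\Omega^*$, with inverse $A(x,r,s,\cdot)$. Uniformly in $x$, $r$ and bounded $s$, these maps and their inverses send compact subsets into compact subsets.

**B3:** For each load and each control there is at most one state. The homogeneous Dirichlet problem obtained by linearizing (3) at this state has only the zero solution.

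For $\Omega=R^N$, B2 follows from B1 and $a_t\xi\cdot\xi\ge\alpha|\xi|^2$, with $\Omega^*=R^N$. Assumption B3 follows from the coercivity assumption A5 of [5]; for uniqueness, integrate A5 along the segment joining two states. By the same argument B3 is automatic if $a=a(r,t)$ and $b=0$.

Compared with [5], we add compactness of $Q$ and continuity in $r$, both of which are automatic for finite $Q$. We need neither Lipschitz conditions on the derivatives nor solvability for every control. Under the growth conditions of [5], every $H_0^1$-solution is Lipschitz by the proof of Lemma 1 there, so the two notions of state agree.

Fix a load and an admissible pair $\{u_0,y_0\}$, not necessarily optimal. An upper index $0$ means evaluation at $(x,u_0(x),y_0(x),y_0'(x))$. The adjoint state $z$ and the function $q=H_t^0$ are the absolutely continuous solutions of

$$q=a_t^{0T}z'+b_t^{0T}z+g_t^0,\qquad q'=a_s^{0T}z'+b_s^{0T}z+g_s^0,\qquad z(0)=z(1)=0. \tag{5}$$

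Thus, for every Lipschitz function $\rho$ vanishing at $0$ and $1$,

$$\int_0^1(H_t^0\cdot\rho'+H_s^0\cdot\rho)\,dx=0. \tag{6}$$

Both (5) and the linearization of (3) are linear first order systems with integrable coefficients. For such boundary value problems uniqueness implies solvability. By B3 the linearization is solvable for every integrable right hand side, and hence by duality the homogeneous problem (5) has only the zero solution. So (5) has a unique solution, and $(z,q)\in C[0,1]$ depends linearly and continuously on $(g_s^0,g_t^0)\in L^1$. In particular, there is no nontrivial abnormal multiplier which could repair a violation of (4).

## 3. Preliminaries

Let

$$\tau(x,r)=A(x,r,y_0(x),a^0(x))$$

be the slope at which the control value $r$ produces the flux $a^0(x)$. For $\varphi=a,b,g,H$ put

$$R_\varphi(x,r)=\varphi(x,r,y_0,\tau)-\varphi(x,r,y_0,y_0')-\varphi_t^0\,(\tau-y_0').$$

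We also introduce

$$W(x,r)=H(x,r,y_0,\tau)-H^0-H_t^0\cdot(\tau-y_0').$$

These functions are related by

$$H(x,r,y_0,y_0')-H^0=W-R_H,\qquad R_H=R_g+R_a\cdot z'+R_b\cdot z. \tag{7}$$

The distance of a control from $u_0$ will be measured by

$$d(u)=\int_0^1\vartheta(x,u(x))\,dx,\qquad \vartheta(x,r)=|r-u_0|+|\tau-y_0'|+|b(x,r,y_0,\tau)-b^0|.$$

Both $W$ and $\vartheta$ are continuous in $r$, vanish for $r=u_0(x)$, and are bounded in modulus by an integrable function of $x$.

The first lemma is the classical increment formula, in a form which is uniform in $u$. Its consequence $W\ge0$ is the ordinary Pontryagin principle (cf. [2]) for the first order system (9), and is not new.

**LEMMA 1.** *Every control $u$ with sufficiently small $d(u)$ has a state $y$, and*

$$J(u,y)-J(u_0,y_0)=\int_0^1W(x,u(x))\,dx+o(d(u))\qquad\text{as } d(u)\to0. \tag{8}$$

PROOF: With $p=a-F$, equation (3) becomes

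$$y'=A(x,u,y,p+F),\qquad p'=b\big(x,u,y,A(x,u,y,p+F)\big). \tag{9}$$

Write this as $X'=\Phi(x,u,X)$ with $X=(y,p)$, and let $X_0$ correspond to $\{u_0,y_0\}$. By B1 and B2 there is a tube of fixed radius around $X_0$ on which $A$ has bounded derivatives in $(y,p)$, while $\Phi$ and $\Phi_X$ are continuous in $(r,X)$ and have an integrable majorant.

Solve (9) with $X(0)=X_0(0)+(0,c)$, $c\in R^N$. By Gronwall's inequality the solution exists on $[0,1]$ for small $d(u)+|c|$, and

$$\|X-X_0\|_\infty\le C(d(u)+|c|).$$

Put $\psi_u(c)=y(1)$. If $d(u)+|c|\to0$, then $u\to u_0$ in measure, and so $\Phi_X(\cdot,u,X)\to\Phi_X(\cdot,u_0,X_0)$ in $L^1$. The variational equation now gives $\psi_u'(c)\to\Psi:=\psi_{u_0}'(0)$, and $\Psi$ is invertible by B3.

For small $d(u)$ the map $c\mapsto c-\Psi^{-1}\psi_u(c)$ therefore has Lipschitz constant at most $1/2$ on a fixed ball about $0$. It moves $0$ by at most $Cd(u)$, so it has a fixed point with $|c|\le Cd(u)$. This gives a state $y$. The functions $\rho=y-y_0$ and $e=y'-\tau(\cdot,u)$ satisfy

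$$\|\rho\|_\infty+\|e\|_\infty\le Cd(u). \tag{10}$$

Testing both state equations with $z$, we find that the left side of (8) equals $\int_0^1[H(x,u,y,y')-H^0]\,dx$. Subtract (6), using $\rho'=(\tau-y_0')+e$. The result is

$$\int_0^1W(x,u)\,dx+\int_0^1\big[(\bar H_s-H_s^0)\cdot\rho+(\bar H_t-H_t^0)\cdot e\big]dx,$$

where the bar denotes the mean over the points $(x,u,y_0+\theta\rho,\tau+\theta e)$, $0\le\theta\le1$. By dominated convergence, $\bar H_s\to H_s^0$ and $\bar H_t\to H_t^0$ in $L^1$ as $d(u)\to0$. Together with (10) this proves (8). ■

We call an integrand $g$ a *counterexample at* $\{u_0,y_0\}$ if this pair is the unique optimal pair and, for some $r$, inequality (4) fails on a set of positive measure. Below, $\gamma(x,r)$ denotes a function which is measurable in $x$, continuous in $r$, and has an integrable majorant.

**LEMMA 2.** *(i) If $\{u_0,y_0\}$ is optimal, then $W(x,r)\ge0$ for all $r\in Q$ and a.e. $x$.*

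*(ii) Suppose that for some $r_1\in Q$ the functions $R_a(\cdot,r_1)$ and $R_b(\cdot,r_1)$ are not both zero a.e. Then there is a counterexample at $\{u_0,y_0\}$ of the form*

$$g=\tfrac12|s-y_d(x)|^2+\gamma(x,r),\qquad y_d\text{ a polynomial}. \tag{11}$$

*(iii) Suppose that for some $r_1\in Q$ we have $\tau(\cdot,r_1)\ne y_0'$ on a set of positive measure. Then there is a counterexample at $\{u_0,y_0\}$ of the form $g=\frac12|t-y_0'(x)|^2+\gamma(x,r)$.*

PROOF: (i) Let $\xi$ be a Lebesgue point of $W(\cdot,r)$ and $\vartheta(\cdot,r)$. Replace $u_0$ by $r$ on $[\xi,\xi+\varepsilon)$. Then $d(u)=O(\varepsilon)$, and (8) gives $W(\xi,r)\ge0$.

For the other two parts we first prove the following claim.

*If $\tilde g\ge0$ satisfies B1, and its function $R_H(\cdot,r_1)$ is positive on a set of positive measure, then $\tilde g+\gamma$ is a counterexample for a suitable $\gamma$.*

Choose $\eta>0$ and a set $E_0$ of positive measure on which $R_H(x,r_1)>\eta\vartheta(x,r_1)$. Let $\tilde J,\tilde W$ belong to $\tilde g$, and put

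$$\mathcal E(u,y)=\tilde J(u,y)-\tilde J(u_0,y_0)-\int_0^1\tilde W(x,u)\,dx.$$

Since $\tilde g\ge0$, there is $C_0>0$ with $\mathcal E\ge-C_0$ for all admissible pairs. By Lemma 1 and the uniqueness of states, there is $\delta>0$ with $\mathcal E\ge-\eta d(u)/2$ whenever $d(u)\le\delta$. Take $E\subset E_0$ of positive measure with $\int_E\max_r\vartheta\,dx\le\delta/2$, and define

$$w=\eta\ \text{ on }E,\qquad w=\eta+2C_0/\delta\ \text{ off }E,\qquad \gamma=w\vartheta-\tilde W.$$

For $g=\tilde g+\gamma$ we have

$$J(u,y)-J(u_0,y_0)=\int_0^1w\,\vartheta(x,u)\,dx+\mathcal E(u,y).$$

If $0<d(u)\le\delta$, this is at least $\eta d(u)/2>0$. If $d(u)>\delta$, the integral of $\vartheta(x,u)$ off $E$ exceeds $\delta/2$, and the difference is again positive. So $\{u_0,y_0\}$ is the unique optimal pair.

Adding $\gamma$ changes neither $z$ nor $R_H$, and it turns $\tilde W$ into $w\vartheta$. By (7),

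$$H(x,r_1,y_0,y_0')-H^0=\eta\vartheta(x,r_1)-R_H(x,r_1)<0\qquad\text{on }E.$$

This proves the claim.

(iii) For $\tilde g=\frac12|t-y_0'|^2$ we have $z=0$ and $R_H=\frac12|\tau-y_0'|^2$, so the claim applies.

(ii) For $\ell\in L^1$, let $(z,q)$ solve (5) with $g_t^0=0$ and $g_s^0=\ell$. At $r=r_1$ we have

$$R_a\cdot z'+R_b\cdot z=\mu\cdot q+\nu\cdot z,\qquad \mu=(a_t^0)^{-1}R_a,\quad \nu=R_b-b_t^0\mu .$$

The set where $(\mu,\nu)\ne0$ has positive measure. Let $x_0\in(0,1)$ be one of its density points.

We show that $(z(x_0),q(x_0))$ can be prescribed by the choice of $\ell$. For given $q\in C^1[0,1]$, the first equation in (5) with $z(0)=0$ has the solution

$$z(x)=Z(x)\int_0^xGq\,d\xi .$$

Here $Z$ is a fundamental matrix, and $G=Z^{-1}(a_t^{0T})^{-1}$ is bounded and invertible. The map

$$q\mapsto\Big(q(x_0),\ \int_0^{x_0}Gq\,d\xi,\ \int_{x_0}^1Gq\,d\xi\Big)\in R^{3N}$$

is onto, because its components are given by linearly independent measures. Hence we can prescribe $q(x_0)$ and $z(x_0)$ and obtain $z(1)=0$. The second equation in (5) then defines $\ell\in L^1$.

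Take $2N$ such solutions whose values form a basis of $R^{2N}$ at $x_0$, and hence near $x_0$. For one of them $\mu\cdot q+\nu\cdot z$ is not zero a.e. After a change of sign, it is positive on a set of positive measure.

Now approximate $y_0-\ell$ in $L^1$ by polynomials $y_d$. The solutions $(z,q)$ belonging to $y_0-y_d$ converge uniformly to the one belonging to $\ell$. So for some $y_d$ the function $\mu\cdot q+\nu\cdot z$ is still positive on a set of positive measure. The claim applies to $\tilde g=\frac12|s-y_d|^2$, for which $R_g=0$. ■

Lemma 2 settles the question for a single admissible pair. We now let the load vary.

**LEMMA 3.** *Let $\Omega=R^N$, or let $a,b$ be independent of $x$ and $s$. Then (P) holds if and only if, for a.e. $x$, all $r,r_1\in Q$ and all $s,t,\tau$ with $a(x,r_1,s,\tau)=a(x,r,s,t)$,*

$$\varphi(x,r_1,s,\tau)-\varphi(x,r_1,s,t)=\varphi_t(x,r,s,t)(\tau-t)\qquad\text{for }\varphi=a\text{ and }\varphi=b. \tag{12}$$

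*If (P) fails, then for some load there is a counterexample of the form (11) with constant $u_0$.*

*Moreover, (4) is necessary for all loads and all integrands $g(x,r,s,t)$ if and only if $a$ is independent of $r$ for a.e. $x$.*

PROOF: If (12) holds and $g$ does not contain $t$, then $R_H=0$. If $a$ is independent of $r$, then $\tau=y_0'$, and $R_H=0$ for every $g$. In both cases (4) follows from (7) and Lemma 2(i).

For the converses, let $y_0$ be any Lipschitz function with zero boundary values whose derivative lies in a compact subset of $\Omega$. It is the state for the constant control $r$ and the load

$$F(x)=a(x,r,y_0,y_0')-\int_0^xb(\xi,r,y_0,y_0')\,d\xi .$$

If $\Omega=R^N$, use the countably many functions $y_0=x(1-x)(c_0+c_1x)$ with rational vectors $c_0,c_1$. At each $x\in(0,1)$ their values $(y_0(x),y_0'(x))$ are dense in $R^{2N}$. Let $r,r_1$ run through a countable dense subset of $Q$. If (12) fails on a non-null set of $x$, then by continuity it fails on a set of positive measure along one such triple $(r,r_1,y_0)$. So Lemma 2(ii) applies.

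If $a,b$ are independent of $x$ and $s$, suppose that (12) fails at the slope $t$. Take $y_0$ with slope $t$ on $(0,\varepsilon)$ and slope $-\varepsilon t/(1-\varepsilon)$ elsewhere, with $\varepsilon$ small. Again Lemma 2(ii) applies.

The same choices and Lemma 2(iii) prove the last assertion. ■

The next lemma solves (12) for $N=1$ and $\varphi=a$. Only two control values are used, and no growth condition is imposed.

**LEMMA 4.** *Let $f_1\not\equiv f_2$ be $C^1$-bijections of an open interval $\Omega$ onto an open interval $\Omega^*$, both with positive derivative. Put $\phi=f_1^{-1}\circ f_2$, and suppose that*

$$f_1(t)-f_2(t)=f_2'(t)\,(t-\phi(t))=f_1'(t)\,(\phi^{-1}(t)-t)\qquad\forall t\in\Omega. \tag{13}$$

*Then one of the following holds:*

*(i) $\Omega=\Omega^*=R$ and $f_i(t)=kt+c_i$;*

*(ii) $\Omega$ and $\Omega^*$ are half-lines with end points $t_*$ and $p_*$, and $(f_i(t)-p_*)(t-t_*)=-c_i$ with $c_i>0$.*

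PROOF: *Step 1: a coordinate in which $\phi$ is a translation.* The hypothesis is symmetric in $f_1,f_2$, so we may assume $f_1(t_1)>f_2(t_1)$ for some $t_1$. Let $\Sigma$ be a primitive of $f_1-f_2$. Since $f_1'(\phi)\phi'=f_2'$, (13) gives

$$(f_1-f_2)(\phi(t))\,\phi'(t)=f_1'(\phi(t))\,(t-\phi(t))\,\phi'(t)=(f_1-f_2)(t).$$

Hence $\Sigma(t)-\Sigma(\phi(t))$ is a constant $L$.

We have $\phi(t_1)<t_1$, and for $\phi(t_1)<t<t_1$ we have $f_1(t)>f_2(t_1)>f_2(t)$. Therefore $L>0$. Consequently $\phi$ has no fixed point, and $f_1>f_2$ everywhere. Dividing $f_1,f_2$ by $L$, we may assume $L=1$. Iterating $\phi$ and $\phi^{-1}$ shows that $\Sigma$ maps $\Omega$ onto $R$.

Put $T=\Sigma^{-1}$ and $S=f_1\circ T$. Then

$$\phi(T(\sigma))=T(\sigma-1),\qquad f_2(T(\sigma))=S(\sigma-1).$$

The definition of $T$ and (13) yield

$$T'(\sigma)\,[S(\sigma)-S(\sigma-1)]=1,\qquad S'(\sigma)\,[T(\sigma+1)-T(\sigma)]=1. \tag{14}$$

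In particular $T$ and $S$ are smooth, with positive derivatives.

*Step 2: an a priori bound.* Define

$$\xi=T''/T',\qquad \eta=-S''/S',\qquad U(\sigma)=T'(\sigma)S'(\sigma),\qquad V(\sigma)=T'(\sigma)S'(\sigma-1).$$

Logarithmic differentiation of (14) gives

$$\xi(\sigma)=V(\sigma)-U(\sigma),\qquad \eta(\sigma)=V(\sigma+1)-U(\sigma). \tag{15}$$

It follows that

$$(\log U)'(\sigma)=V(\sigma)-V(\sigma+1),\qquad (\log V)'(\sigma)=U(\sigma-1)-U(\sigma).$$

(These are travelling wave equations for the Volterra lattice of [6].) Hence

$$\log U(\sigma)+\int_\sigma^{\sigma+1}V\qquad\text{and}\qquad \log V(\sigma)+\int_{\sigma-1}^{\sigma}U$$

are constant. Since $U$ and $V$ are positive, both are bounded. By (15), so are $\xi$ and $\eta$.

*Step 3: a Liouville argument.* Let $K(\sigma,\omega)=T'(\sigma)S'(\omega)$ for $0<\sigma-\omega<1$, and $K=0$ otherwise. By (14), $K$ has integral $1$ in each variable. Together with (15) this gives

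$$\int K(\sigma,\omega)\,(\xi(\sigma)-\eta(\omega))\,d\omega=0,\qquad \int K(\sigma,\omega)\,(\xi(\sigma)-\eta(\omega))\,d\sigma=0. \tag{16}$$

We apply the cut-off argument familiar from the theory of recurrent random walks. Let $\zeta(\sigma)=\max(0,1-|\sigma|/n)$. With the abbreviations $\zeta_1=\zeta(\sigma)$, $\zeta_2=\zeta(\omega)$, $\xi=\xi(\sigma)$, $\eta=\eta(\omega)$, we have

$$(\zeta_1\xi-\zeta_2\eta)^2=(\xi-\eta)(\zeta_1^2\xi-\zeta_2^2\eta)+\xi\eta\,(\zeta_1-\zeta_2)^2 .$$

By (16), the first term on the right has integral zero against $K$. Therefore

$$\iint K\,(\zeta_1\xi-\zeta_2\eta)^2\,d\sigma\,d\omega\le\|\xi\|_\infty\|\eta\|_\infty\,\frac{2n+2}{n^2}.$$

Let $n\to\infty$. Fatou's lemma gives $\xi(\sigma)=\eta(\omega)$ whenever $0<\sigma-\omega<1$. So $\xi$ and $\eta$ equal the same constant $\lambda$, and

$$T'=k_1e^{\lambda\sigma},\qquad S'=k_2e^{-\lambda\sigma},\qquad k_1,k_2>0.$$

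If $\lambda=0$, we obtain (i). Otherwise $T=t_*+k_1e^{\lambda\sigma}/\lambda$ and $S=p_*-k_2e^{-\lambda\sigma}/\lambda$. This is (ii), with $c_1=k_1k_2/\lambda^2$ and $c_2=e^\lambda c_1$. ■

## 4. Pontryagin Minimum Principle for one equation

**THEOREM 1.** *Let $N=1$, $\Omega=R$, and assume B1–B3. Suppose that $b(x,r,s,t)=O(t^2)$ as $|t|\to\infty$ for each fixed $(x,r,s)$. Then (P) holds if and only if, for a.e. $x$ and every $s$, one of the following is true:*

*(i) the function $a(x,r,s,\cdot)$ is independent of $r$;*

*(ii) for all $r$ and $t$,*

$$a(x,r,s,t)=kt+c(r),\qquad b(x,r,s,t)=\kappa\,t\,(kt+c(r))+\beta t+b_0(r),$$

*where the numbers $k>0,\kappa,\beta$ and the functions $c,b_0$ may depend on $(x,s)$.*

*In every other case there are a load and a cost (11) whose unique optimal control is constant and violates (4) on a set of positive measure.*

PROOF: By Lemma 3 we have to solve (12) at fixed $(x,s)$, and we suppress these variables. In case (i) we have $\tau=t$, and (12) is trivial.

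Suppose that (12) holds and (i) does not. For $\varphi=a$, condition (12) for two control values, taken in both orders, is exactly (13). By Lemma 4, any two different functions $a(r,\cdot)$ are affine with the same slope. Each $a(r,\cdot)$ differs from some other one. Hence $a=kt+c(r)$ with nonconstant $c$.

Take $r,r_1$ with $l=(c(r)-c(r_1))/k\ne0$, and put $B=b(r,\cdot)$, $B_1=b(r_1,\cdot)$. For $\varphi=b$, condition (12) in both orders reads

$$B_1(t+l)-B_1(t)=lB'(t),\qquad B(t)-B(t-l)=lB_1'(t). \tag{17}$$

Thus $B$ is smooth, and

$$l^2B''(t)=B(t+l)-2B(t)+B(t-l).$$

By the growth condition $B$ is a tempered distribution. Its Fourier transform is annihilated by $l^2\omega^2-4\sin^2(l\omega/2)$, whose only real zero is $\omega=0$. So $B$ is a polynomial, and its degree is at most two. We may therefore write

$$b(r,t)=b_2(r)t^2+b_1(r)t+b_0(r)\qquad\forall r\in Q.$$

For such functions (17) is equivalent to

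$$b_2(r)=b_2(r_1),\qquad b_1(r)-b_1(r_1)=b_2(r)\,l .$$

Two control values with the same $c$ can both be compared with a third one having a different $c$. Hence $b_2$ is a constant $\kappa k$, and $b_1-\kappa c$ is a constant $\beta$. This is (ii).

Conversely, the functions in (ii) satisfy (12). This is clear for $\varphi=a$, and for $\varphi=b$ it follows from the last display. ■

Consider for instance $a=t+\frac12\sin t+r$, $b=0$, where $Q\subset R$ has at least two points. For every load this equation, together with any cost (11), satisfies the assumptions A1–A5 of [5], except that $a$ contains $r$. The control enters only additively, and yet Theorem 1 gives a counterexample. If the term $\frac12\sin t$ is deleted, (P) holds.

In one-dimensional elasticity and gas dynamics the derivative is restricted, for example by $1+y'>0$. In that setting a nonlinear leading coefficient can carry the control.

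**THEOREM 2.** *Let $N=1$, $a=a(r,t)$, $b=0$, and assume B1 and B2 on an open interval $\Omega\ni0$. Then (P) holds if and only if one of the following is true:*

*(i) $a$ is independent of $r$;*

*(ii) $\Omega=R$ and $a=kt+c(r)$;*

*(iii) $\Omega$ is a half-line with end point $t_*$, and $a=p_*-\dfrac{c(r)}{t-t_*}$ with $c>0$.*

*In every other case there is, for some load, a counterexample of the form (11).*

PROOF: Suppose that (P) holds and (i) does not. Each $a(r,\cdot)$ differs from some other one, so Lemmas 3 and 4 give (ii) or (iii). The numbers $t_*,p_*$ are the same for all $r$, since they are the end points of $\Omega,\Omega^*$.

Conversely, (12) is clear in cases (i) and (ii). In case (iii) we have $\tau-t_*=(t-t_*)\,c(r_1)/c(r)$, and both sides of (12) equal $(c(r_1)-c(r))/(t-t_*)$. ■

Case (iii) is Boyle's law, with pressure $p_*-a$, volume $t-t_*$ and the temperature as control.

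## 5. Pontryagin Minimum Principle for systems

Throughout this section we assume that

$$\Omega=R^N,\qquad b=0,\qquad a=a(r,t),\qquad a,\ a_t\text{ are continuous},\qquad a_t\xi\cdot\xi\ge\alpha|\xi|^2, \tag{18}$$

with $\alpha>0$. Then $a$ and $b$ satisfy B1–B3. By Lemma 3, every failure of (P) is witnessed by a cost of the form (11). We write $I$ for the unit matrix.

**THEOREM 3.** *Assume (18) and $a(r,0)=0$ for all $r$. Fix $r_0\in Q$, and put*

$$M_r=a_t(r,0),\qquad X_r=M_{r_0}^{-1}M_r-I.$$

*(i) Property (P) implies*

$$X_rX_{r_1}+X_{r_1}X_r=0\qquad\forall r,r_1\in Q. \tag{19}$$

*For linear systems, $a=M_rt$, condition (19) is also sufficient for (P).*

*(ii) If (P) holds, the matrices $X_r$ are strictly upper triangular in a common basis, and the affine hull of $\{M_r:r\in Q\}$ has dimension at most $\lfloor N^2/4\rfloor$. For every $N$ this bound is attained by a linear system with a suitable $Q$.*

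*(iii) If $a_t$ is symmetric everywhere, then (P) holds if and only if $a$ is independent of $r$.*

PROOF: (i) In (12) put $t=\varepsilon\xi$, so that $\tau=\varepsilon M_{r_1}^{-1}M_r\xi+o(\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $M_r-M_{r_1}=M_r(M_{r_1}^{-1}M_r-I)$, that is,

$$M_r^{-1}M_{r_1}+M_{r_1}^{-1}M_r=2I. \tag{20}$$

For linear systems (20) is equivalent to (12).

Condition (20) with $r_1=r_0$ and condition (19) with $r_1=r$ both say that $X_r^2=0$. When this holds for all $r$, we have $(I+X_r)^{-1}=I-X_r$, and the left side of (20) equals $2I-X_rX_{r_1}-X_{r_1}X_r$. Hence (19) and (20) are equivalent.

(ii) Any two elements of the span $\mathcal V$ of the $X_r$ anticommute. So every product of more than $\dim\mathcal V$ elements of $\mathcal V$ vanishes. Let $L_0=R^N$, and let $L_{j+1}$ be the span of $\mathcal VL_j$. These subspaces decrease to $\{0\}$. In a basis adapted to them, all elements of $\mathcal V$ are strictly upper triangular.

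The remaining dimension count is known in linear algebra (cf. [1]). We include it, following Mirzakhani's proof [7] of Schur's theorem on commuting matrices. Let $d_N$ be the largest dimension of a space $\mathcal V$ of pairwise anticommuting strictly upper triangular $N\times N$ matrices. Then $d_1=0$.

For $N\ge2$ consider two maps on such a space: deletion of the first row and column, and deletion of the last row and column. Both preserve products, so both kernels have dimension at least $\dim\mathcal V-d_{N-1}$. The elements of the kernels have the forms $e_1\xi^T$ and $\eta e_N^T$, respectively. The anticommutator of two such matrices is $(\xi\cdot\eta)\,e_1e_N^T$, and so $\xi\cdot\eta=0$. Thus the dimensions of the two kernels add up to at most $N$. It follows that $d_N\le d_{N-1}+\lfloor N/2\rfloor$, and by induction $d_N\le\lfloor N^2/4\rfloor$.

For $N=1$ the bound is $0$ and is trivially attained. For $N\ge2$ let $Q$ consist of the $\lfloor N/2\rfloor\times\lceil N/2\rceil$ matrices $r$ of norm at most one, and take

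$$M_r=\begin{pmatrix}I&r\\0&I\end{pmatrix}.$$

Then (18) holds with $\alpha=1/2$, and (19) holds with $r_0=0$.

(iii) Only necessity needs proof. Let $f_1,f_2$ be two of the maps $a(r,\cdot)$, and put $\phi=f_1^{-1}\circ f_2$. By symmetry $f_1=\nabla\Pi$ with $\Pi$ uniformly convex. Since $\nabla\Pi(\phi(t))=f_2(t)$,

$$D(t):=\Pi(t)-\Pi(\phi(t))-f_2(t)\cdot(t-\phi(t))\ \ge\ \frac\alpha2\,|t-\phi(t)|^2 .$$

Differentiation gives $\nabla D=f_1-f_2-(f_2')^T(t-\phi)$. This vanishes by (12) and the symmetry of $f_2'$. As $D(0)=0$, we conclude that $\phi(t)=t$ for all $t$, that is, $f_1=f_2$. ■

Thus a linear system of the form (18) can have (P) only if it is a cascade of scalar equations. Our last result shows that this does not extend to nonlinear systems. Maps $t\mapsto t+v(t)$ with $v'v=0$ are known in algebra as quasi-translations [3]. Our example is built on the classical fibration of $R^3$ by skew lines (cf. [8]).

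**THEOREM 4.** *Assume (18), and let $Q=\{0,1\}$ and $a(r,t)=t+r\,v(t)$.*

*(i) Property (P) holds if and only if $v'(t)v(t)=0$ for all $t$.*

*(ii) If $N=2$ and (P) holds, then all matrices $a_t(r,t)$ are triangular in a common basis.*

*(iii) For $N=3$ there is a smooth $v$, bounded together with each of its derivatives, such that (18) and (P) hold and the matrices $a_t(r,t)$ have no common invariant subspace other than $\{0\}$ and $R^3$.*

PROOF: (i) For $r=1$, $r_1=0$ we have $\tau=t+v(t)$, and (12) says exactly that $v'v=0$. If this holds, $v$ is constant along its own integral curves, and so

$$v(t+\lambda v(t))=v(t)\qquad\forall\lambda\in R. \tag{21}$$

For $r=0$, $r_1=1$ we then have $\tau=t-v(t)$, and both sides of (12) equal $-v(t)$.

(ii) Two nonparallel lines in the plane intersect. By (21), all values of $v$ are therefore multiples of one vector $e\ne0$. The line spanned by $e$ is invariant under every $v'(t)$.

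(iii) Write $t=(w,t_3)\in\mathbb C\times R$. Choose a real function $\chi\in C_0^\infty(\mathbb C)$ equal to $1$ near $0$, and put

$$\zeta=\frac{w}{1+it_3},\qquad v(t)=\varepsilon\,\chi(\zeta)\,(i\zeta,\,1).$$

The function $\zeta$ is constant on the line through $t$ with direction $(i\zeta,1)$. Hence $v'v=0$. We have $\partial\zeta/\partial w=1/(1+it_3)$ and $\partial\zeta/\partial t_3=-i\zeta/(1+it_3)$, so each derivative of $v$ is bounded. In particular (18) holds for small $\varepsilon>0$, and (P) follows from (i).

The matrix $v'(0)$ acts by $(w,t_3)\mapsto(\varepsilon iw,0)$. Its only nontrivial real invariant subspaces are the axis $\{0\}\times R$ and the plane $\mathbb C\times\{0\}$. For small $w\ne0$ the matrix $v'(w,0)$ sends $(0,1)$ to $(\varepsilon w,0)$, so it does not preserve the axis. At a point $(w,0)$ with $\nabla\chi(w)\ne0$, the matrix $v'$ does not preserve the plane. ■
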